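\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\newtheorem{lem}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cen}{cen}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bl}{\mathbb{B}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A centered primal-dual fixed-point algorithm and the oracle complexity of full splitting for compressible solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Full splitting methods minimize $f_1+f_2\circ B+f_3$ using gradients of $f_1$, proximity operators of $f_2$ and $f_3$, and products with $B$ and $B^T$. Their rate $O(1/N)$ is optimal when only the Euclidean norms of the primal and dual solutions are bounded, but they are mostly applied to problems with compressible solutions. Suppose that a known compact convex set $K$ contains a minimizer and that a known compact convex set $D$ contains the subgradients of $f_2$. When $f_1$ is a least-squares term and both sets are invariant under sign changes of the coordinates, we determine the deterministic oracle complexity up to logarithmic factors. It is the least $N$ for which
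\[
L\,\sigma_N(K)^2/N^2+M\,\sigma_N(K)\,\sigma_N(D)/N\le\eps ,
\]
where $\sigma_N$ is the error of best $N$-term approximation, $L$ bounds the Lipschitz constant of $\nabla f_1$, and $M$ bounds $\|B\|$. Thus $1/N$ becomes $N^{-3/2}$ if one set is an $\ell_1$ ball and the other a Euclidean ball, and $N^{-2}$ if both are $\ell_1$ balls. The result extends to every smooth convex $f_1$ if function values are available and $D$ is a cube or a ball of sufficiently high dimension. The algorithm takes the primal-dual fixed-point step of Chen, Huang and Zhang from a center defined by a variant of the Wills functional. We count oracle calls only, and not the work needed to compute this center.
\end{abstract}

\section{Introduction}

The subject of this paper is the number of steps that a splitting algorithm needs for the problem
\begin{equation}\label{P}
\min_{x\in\R^n}\ F(x):=f_1(x)+f_2(Bx)+f_3(x).
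\end{equation}
Here the $f_i$ are proper closed convex functions, $\nabla f_1$ is $L$-Lipschitz, and $B:\R^n\to\R^m$ is linear with $\|B\|\le M$. Typical cases are the fused LASSO,
\begin{equation}\label{FL}
\min_x\ \tfrac12\|Ax-a\|^2+\mu_1\|Bx\|_1+\mu_2\|x\|_1,
\end{equation}
and total variation restoration of a nonnegative image. A \emph{full splitting} algorithm accesses \eqref{P} only through $\nabla f_1$, the proximity operators of multiples of $f_2$ and $f_3$, and products with $B$ and $B^T$. If $f_1=\frac12\|A\cdot-a\|^2$, products with $A$ and $A^T$ take the place of the gradient. We call each such operation an \emph{oracle call}. Examples of full splitting algorithms are found in \cite{CP,Condat,Yan}. Another is the primal-dual fixed-point (PDFP) algorithm of Chen, Huang and Zhang \cite{CHZ}, from which we start.

We describe what is known about the solution in advance by two compact convex sets $K\subset\R^n$ and $D\subset\R^m$:
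\begin{equation}\label{prior}
K\text{ contains a minimizer of }F,\qquad \dom f_2^*\subset D.
\end{equation}
Let $R_K$ and $R_D$ be the largest Euclidean norms of their elements. After $N$ steps, accelerated primal-dual algorithms \cite{CLO,DEST} guarantee the error
\begin{equation}\label{classical}
O\big(LR_K^2/N^2+MR_KR_D/N\big);
\end{equation}
see \cite{SCR} for recent work on acceleration. This is optimal when $K$ and $D$ are Euclidean balls of high dimension \cite{Nem,OX}. The regularizers in \eqref{FL}, however, are there to make the solution sparse, and they confine it to an $\ell_1$ ball. The bound \eqref{classical} makes no use of this. We ask how many oracle calls such information can save.

For one function given by a first-order oracle, a question of this kind was posed by Guzm\'an \cite{Guz}. We recall that Mart\'inez-Rubio, Guzm\'an and coauthors have recently answered it for $\ell_p$ balls, partly by means of Steiner-type centers. We have not consulted that work, and we claim no novelty for the exponents obtained for a single function on an $\ell_p$ ball. Matrix games on simplices can also be solved with $o(1/\eps)$ products, up to logarithms \cite{KOS}. We know of no corresponding result for \eqref{P}, in which two nonsmooth functions are known only through their proximity operators and both $K$ and $D$ affect the answer.

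Our algorithm uses the PDFP step without change. After a rescaling of the dual variable of \cite{CHZ}, this step maps $(x,v)$ to $(x^+,v^+)$ by
\begin{equation}\label{PDFP}
(\mathrm{PDFP})\qquad
\left\{\begin{aligned}
y&=\prox_{\gamma f_3}(x-\gamma\nabla f_1(x)-\gamma B^Tv),\\
v^+&=\prox_{\tau f_2^*}(v+\tau By),\\
x^+&=\prox_{\gamma f_3}(x-\gamma\nabla f_1(x)-\gamma B^Tv^+).
\end{aligned}\right.
\end{equation}
We do not continue from $(x^+,v^+)$. We use the step to cut off a part of $K\times D$, and take the next step from a center of the remaining part. Theorem \ref{thm:basic} bounds the number of steps for arbitrary $K$ and $D$.

The main result concerns \emph{unconditional} sets, that is, sets invariant under sign changes of the coordinates in some orthonormal basis. They include weighted $\ell_p$ balls, boxes, ellipsoids, balls of group norms and wavelet Besov balls. In such a basis, put
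\begin{equation}\label{ek}
\sigma_k(K)=\max_{x\in K}\min_{|S|\le k}\Big(\sum_{i\notin S}x_i^2\Big)^{1/2},\qquad
e_k=\frac{L\sigma_k(K)^2}{k^2}+\frac{M\sigma_k(K)\sigma_k(D)}{k},
\end{equation}
and let $N_\eps=\min\{k\ge1:e_k\le\eps\}$. Suppose that $K$ and $D$ are unconditional and that $f_1$ is a least-squares term, possibly zero. We prove that the least number $\mathcal N(\eps)$ of oracle calls with which a deterministic algorithm can guarantee $F(\hat x)-\min F\le\eps$ satisfies
\begin{equation}\label{main}
cN_\eps-1\ \le\ \mathcal N(\eps)\ \le\ C\Lambda N_\eps
\end{equation}
(Theorems \ref{thm:ls} and \ref{thm:lower}). Here and below $c$ and $C$ are positive absolute constants, and
\[
Q=2+\frac{LR_K^2+MR_KR_D}{\eps},\qquad \Lambda=\log Q\,\big(\log Q+\log^{3/2}(n+m)\big).
\]
In effect, each radius in \eqref{classical} is replaced by the norm that remains after the $N$ largest coordinates are removed. For a general smooth $f_1$, with oracles that also return function values, we obtain the upper bound with $R_D$ in place of $\sigma_k(D)$ (Theorem \ref{thm:smooth}). This still matches the lower bound up to the factor $\Lambda$ when $D$ is a cube or a ball and $N_\eps\le m/2$.

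Section \ref{sec:alg} collects the tools and derives the algorithm. Section \ref{sec:conv} proves the upper and lower bounds. Section \ref{sec:conn} relates the method to earlier ones, and Section \ref{sec:app} works out examples.

\section{Centered primal-dual fixed-point algorithm}\label{sec:alg}

\subsection{Preliminaries and notations}

We write $\|\cdot\|$ for the Euclidean norm and the spectral norm, $\Bl$ for the Euclidean unit ball, and $\Bl_p$ for the unit $\ell_p$ ball. Throughout, $M>0$ and each of $K$ and $D$ has more than one point. Put $F^*=\min F$ and
\[
\Lg(x,v)=f_1(x)+f_3(x)+\ip{Bx}{v}-f_2^*(v),
\]
so that $F(x)=\sup_v\Lg(x,v)$. By Moreau's identity, $\prox_{\tau f_2^*}$ costs one oracle call.

For a nonempty compact convex set $U\subset\R^d$, the Gaussian width and the Wills functional, in its Gaussian normalization, are
\[
w(U)=\E\max_{u\in U}\ip Gu,\qquad W(U)=(2\pi)^{-d/2}\int_{\R^d}e^{-\dist(\xi,U)^2/2}\,d\xi ,
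\]
where $G$ is a standard Gaussian vector. The definition gives $W(\{u\})=1$, $W(U\times U')=W(U)W(U')$ and $W([-R,R])=1+2R/\sqrt{2\pi}\le1+R$. In $\R^n$ we have $w(\Bl_1)\le\sqrt{2\log 2n}$. We use four classical results.

\begin{lem}\label{lem:facts}
\begin{enumerate}
\item[(i)] (Pr\'ekopa \cite{Pre}.) If $h(\xi,t)$ is log-concave, then so is $t\mapsto\int h(\xi,t)\,d\xi$.
\item[(ii)] (Gr\"unbaum's inequality, in the form of \cite{LV}.) If $\xi$ has a log-concave density, then $\mathbb P(\ip{\theta}{\xi-\E\xi}\le0)\ge1/e$ for every vector $\theta$.
\item[(iii)] (McMullen \cite{McM}, Vitale \cite{Vit}.) $\log W(U)\le w(U)$.
\item[(iv)] (Kashin \cite{Kas}.) For every $\ell$, the space $\R^{2\ell}$ has an $\ell$-dimensional subspace on which $\|x\|_1\ge c\sqrt\ell\,\|x\|$.
\end{enumerate}
\end{lem}

We measure the size of a compact convex set $Z$ by
\begin{equation}\label{omega}
\omega(Z)=\inf\big\{\log W(U)+\rho^2/2:\ Z\subset U+\rho\Bl,\ U\text{ compact convex},\ \rho\ge0\big\}.
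\end{equation}
The product rule for $W$ and Lemma \ref{lem:facts}(iii) give
\begin{equation}\label{omegaprop}
\omega(Z\times Z')\le\omega(Z)+\omega(Z'),\qquad \omega(Z)\le w(Z),\qquad \omega(Z)\le\rho^2/2\ \text{ if }Z\subset u+\rho\Bl .
\end{equation}

\subsection{Derivation of the algorithm}

The next lemma is a function value form of the Fej\'er estimate in \cite[Lemma 3.2]{CHZ}, split into a primal and a dual half.

\begin{lem}\label{lem:step}
Let $\gamma L\le1$ and $\gamma\tau M^2\le1$. Apply \eqref{PDFP} to any $(x,v)$ and put $\kappa=\Lg(y,v^+)-\|v^+-v\|^2/(2\tau)$. Then, for all $\bar x$ and $\bar v$,
\begin{align}
\kappa-\Lg(\bar x,v^+)&\le\frac{\|\bar x-x\|^2-\|\bar x-x^+\|^2}{2\gamma},\label{primalhalf}\\
\Lg(y,\bar v)-\kappa&\le\frac{\|\bar v-v\|^2-\|\bar v-v^+\|^2}{2\tau}.\label{dualhalf}
\end{align}
\end{lem}

\begin{proof}
If $p=\prox_{\gamma h}(x-\gamma g)$, then $(x-p)/\gamma-g\in\partial h(p)$, and so
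\[
h(p)-h(\bar x)+\ip g{p-\bar x}\le\frac{\|\bar x-x\|^2-\|\bar x-p\|^2-\|p-x\|^2}{2\gamma}.
\]
Applied to $v^+$, this is \eqref{dualhalf}. Now apply it to $x^+$ with test point $\bar x$, and to $y$ with test point $x^+$. Add both inequalities to
$f_1(y)-f_1(\bar x)\le\ip{\nabla f_1(x)}{y-\bar x}+\frac L2\|y-x\|^2$. Since $\gamma L\le1$, we get
\[
\Lg(y,v^+)-\Lg(\bar x,v^+)\le\frac{\|\bar x-x\|^2-\|\bar x-x^+\|^2}{2\gamma}-\frac{\|y-x^+\|^2}{2\gamma}+\ip{B^T(v^+-v)}{y-x^+}.
\]
The last two terms sum to at most $\gamma M^2\|v^+-v\|^2/2\le\|v^+-v\|^2/(2\tau)$. This proves \eqref{primalhalf}.
\end{proof}

The right-hand sides are affine in $(\bar x,\bar v)$ and do not involve $B$. One PDFP step therefore certifies a small gap against all test points in a known half-space, and this half-space contains a ball around $(x,v)$. We look for a point $(x,v)$ such that every half-space of this kind removes a substantial part of the remaining test points.

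Let $Z_0\subset\R^d$ be compact and convex. Fix $U$ and $\rho$ such that
\begin{equation}\label{Urho}
Z_0\subset U+\rho\Bl,\qquad \log W(U)+\rho^2/2\le\omega(Z_0)+1/3 .
\end{equation}
For a nonempty compact convex set $Z\subset Z_0$, define
\[
\widetilde Z=\{(\zeta_1,\zeta_2):\zeta_1\in U,\ \zeta_1+\zeta_2\in Z\},\qquad V_Z(\xi,\eta)=\tfrac12\dist\big((\xi,\eta),\widetilde Z\big)^2 .
\]
The set $\widetilde Z$ is nonempty, compact and convex. Let $(\zeta_1(\xi),\zeta_2(\xi))$ be the projection of $(\xi,0)$ onto it, and put $z(\xi)=\zeta_1(\xi)+\zeta_2(\xi)\in Z$. The \emph{potential} and the \emph{center} of $Z$ are
\begin{equation}\label{center}
\Psi(Z)=(2\pi)^{-d/2}\int e^{-V_Z(\xi,0)}\,d\xi,\qquad \cen(Z)=\E\,z(\xi),
\end{equation}
where $\xi$ has the log-concave density proportional to $e^{-V_Z(\xi,0)}$. We integrate over the first variable only. This is why the part $\rho\Bl$ will cost $\rho^2/2$ in every dimension.

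Choose scales $\delta_1,\delta_2>0$ and an accuracy $\eps$ with
\begin{equation}\label{scales}
32\max\{L\delta_1^2,\ M\delta_1\delta_2\}\le\eps,\qquad\text{and put}\quad\gamma=32\delta_1^2/\eps,\quad\tau=32\delta_2^2/\eps .
\end{equation}
These step sizes satisfy the conditions of Lemma \ref{lem:step}. Represent a pair $(x,v)$ by the scaled point $(x/\delta_1,v/\delta_2)$, and let $Z_0=(K/\delta_1)\times(D/\delta_2)$. The centered algorithm repeats, for $t=0,1,\dots$,
\begin{equation}\label{CPDFP}
(\mathrm{CPDFP})\qquad
\left\{\begin{aligned}
&\text{choose }u_t\text{ with }\|u_t-\cen(Z_t)\|\le1,\\
&\text{apply \eqref{PDFP} at }u_t\text{ to get }y_t\text{ and }u_t^+=(x_t^+/\delta_1,v_t^+/\delta_2),\\
&Z_{t+1}=\{z\in Z_t:\ h_t(z)\ge64\},
\end{aligned}\right.
\end{equation}
where $h_t(z)=\|z-u_t\|^2-\|z-u_t^+\|^2$ is affine. It stops at the first $N$ with $Z_N=\emptyset$. At that moment $\min_{t<N}h_t<64$ on $Z_0$. By the minimax theorem there are weights $\lambda_t\ge0$ with sum one such that $\sum_t\lambda_th_t\le64$ on $Z_0$. The output is
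\[
\hat x=\sum_t\lambda_ty_t,\qquad\hat v=\sum_t\lambda_tv_t^+ .
\]
The centers and the weights depend only on $U$, $K$, $D$ and the stored points, so computing them requires no oracle call.

\section{Convergence analysis}\label{sec:conv}

\subsection{Convergence}

The key fact is that a cut of constant depth lowers the potential by a constant factor, whatever the dimension and the diameter of $Z$.

\begin{lem}\label{lem:cut}
Let $Z'\subset Z\subset Z_0$ be nonempty compact convex sets with $\dist(\cen(Z),Z')\ge7$. Then $\Psi(Z')\le e^{-1/3}\Psi(Z)$.
\end{lem}

\begin{proof}
Choose a unit vector $\theta$ with $\ip\theta{z'-\cen(Z)}\ge7$ for all $z'\in Z'$. Write $V=V_Z$, and let $\xi$ be distributed as in \eqref{center}. The function $V$ is convex, its gradient is $1$-Lipschitz, and $\nabla V(\xi,0)=(\xi-\zeta_1(\xi),-\zeta_2(\xi))$. Put
\[
Y=\ip{(\theta,\theta)}{\nabla V(\xi,0)}=\ip\theta{\xi-z(\xi)},\qquad J(s)=\int e^{-V(\xi+s\theta,\,s\theta)}\,d\xi .
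\]
Since $\|(\theta,\theta)\|^2=2$, we have $V(\xi+s\theta,s\theta)\le V(\xi,0)+sY+s^2$. Hence
\[
J(s)\ge J(0)\,e^{-s^2}\,\E e^{-sY}.
\]
By Lemma \ref{lem:facts}(i), $\log J$ is concave. The integrand has Gaussian tails, so we may differentiate under the integral to get $(\log J)'(0)=-\E Y$. Thus $J(s)\le J(0)e^{-s\E Y}$, and therefore
\[
\E e^{-s(Y-\E Y)}\le e^{s^2}.
\]
Markov's inequality with $s=2$ gives $\mathbb P(Y-\E Y\le-4)\le e^{-4}$. Moreover,
\[
\ip\theta{z(\xi)-\cen(Z)}=\ip\theta{\xi-\E\xi}-(Y-\E Y).
\]
By Lemma \ref{lem:facts}(ii), this quantity is at most $4$ with probability at least $e^{-1}-e^{-4}$.

Fix $\xi$ in this event and write $\zeta=(\zeta_1(\xi),\zeta_2(\xi))$. Every $\zeta'\in\widetilde{Z'}$ satisfies $\ip{(\theta,\theta)}{\zeta'-\zeta}\ge3$, so $\|\zeta'-\zeta\|^2\ge9/2$. Since $\zeta$ is the projection of $(\xi,0)$ onto $\widetilde Z\supset\widetilde{Z'}$,
\[
\|(\xi,0)-\zeta'\|^2\ge\|(\xi,0)-\zeta\|^2+\|\zeta-\zeta'\|^2 .
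\]
So $V_{Z'}(\xi,0)\ge V(\xi,0)+9/4$ on the event, while $V_{Z'}\ge V$ everywhere. It follows that
\[
\Psi(Z')/\Psi(Z)\le1-(e^{-1}-e^{-4})(1-e^{-9/4})<0.69<e^{-1/3}.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:chain}
Let $Z_0\supset Z_1\supset\dots\supset Z_t$ be nonempty compact convex sets with $\dist(\cen(Z_j),Z_{j+1})\ge7$ for all $j<t$. Then $t\le1+3\omega(Z_0)$.
\end{lem}

\begin{proof}
Since $V_{Z_0}(\xi,0)\ge\frac12\dist(\xi,U)^2$, we have $\Psi(Z_0)\le W(U)$. The set $\widetilde{Z_t}$ contains a point $(\zeta_1,\zeta_2)$ with $\|\zeta_2\|\le\rho$. Hence $V_{Z_t}(\xi,0)\le\frac12\|\xi-\zeta_1\|^2+\frac12\rho^2$ and $\Psi(Z_t)\ge e^{-\rho^2/2}$. Lemma \ref{lem:cut} now gives $t/3\le\log W(U)+\rho^2/2$, and \eqref{Urho} completes the proof.
\end{proof}

\begin{theorem}\label{thm:basic}
Let $K$ and $D$ be compact convex sets and assume \eqref{scales}. Then CPDFP stops after at most
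\[
2+3\,\omega(K/\delta_1)+3\,\omega(D/\delta_2)
\]
steps, and
\begin{equation}\label{gap}
\Lg(\hat x,\bar v)-\Lg(\bar x,\hat v)\le\eps\qquad\text{for all }(\bar x,\bar v)\in K\times D .
\end{equation}
If \eqref{prior} holds, then also $F(\hat x)-F^*\le\eps$.
\end{theorem}

\begin{proof}
Every $z\in Z_{t+1}$ satisfies $\|z-u_t\|\ge8$, and hence $\|z-\cen(Z_t)\|\ge7$. The bound on the number of steps follows from Lemma \ref{lem:chain} and \eqref{omegaprop}. Adding \eqref{primalhalf} and \eqref{dualhalf} gives
\[
\Lg(y_t,\bar v)-\Lg(\bar x,v_t^+)\le\frac{\eps}{64}\,h_t(\bar x/\delta_1,\bar v/\delta_2).
\]
The left-hand side is convex in $(y_t,v_t^+)$, so averaging with the weights $\lambda_t$ yields \eqref{gap}. Under \eqref{prior}, let $\bar x\in K$ be a minimizer, so that $\Lg(\bar x,\hat v)\le F^*$, and take the supremum over $\bar v\in D$.
\end{proof}

\begin{remark}
Let $f_1=0$. Choose $\delta_1/\delta_2=w(K)/w(D)$ and $32M\delta_1\delta_2=\eps$. By \eqref{omegaprop}, the number of steps is at most
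\begin{equation}\label{widths}
2+34\sqrt{M\,w(K)\,w(D)/\eps}.
\end{equation}
This is a rate $O(1/N^2)$ for two nonsmooth functions, without strong convexity or an error bound.
\end{remark}

\subsection{Convergence rates for unconditional sets}

If a convex unconditional set contains $x$, then it contains every $x'$ with $|x_i'|\le|x_i|$ for all $i$. The next lemma covers such a set by a low-dimensional box, an $\ell_1$ ball and a Euclidean ball.

\begin{lem}\label{lem:uncond}
Let $K\subset\R^n$ be compact, convex and unconditional. If $k\ge1$, $\delta>0$ and $\sigma_k(K)\le\delta\sqrt k$, then
\[
\omega(K/\delta)\le k\Big(1+2\log(1+R_K/\delta)+4(1+\log n)\sqrt{2\log2n}\Big).
\]
\end{lem}

\begin{proof}
By scaling we may take $\delta=1$. Call a coordinate of $x\in K$ large if $|x_i|\ge1$. There are at most $2k$ large coordinates, since otherwise $\sigma_k(K)^2\ge k+1$. The squares of the other coordinates sum to at most $k+\sigma_k(K)^2\le2k$.

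Call a nonempty index set $T$ heavy if $|T|\le2k$ and $(4k/|T|)\mathbf 1_T\in K$. Let $S$ be the union of a maximal family of disjoint heavy sets. We claim that $|S|\le2k$. If not, some subfamily has a union $S'$ with $2k<|S'|\le4k$. The convex combination of its vectors with weights $|T|/|S'|$ is $(4k/|S'|)\mathbf 1_{S'}$. This is a point of $K$ with more than $2k$ large coordinates, a contradiction.

Let $x\in K$, and sort its large coordinates outside $S$ by decreasing modulus. The $j$th has modulus less than $4k/j$, because otherwise the first $j$ would form a heavy set disjoint from $S$. So their moduli sum to at most $4k(1+\log n)$. We have shown that $K\subset U+\sqrt{2k}\,\Bl$, where
\[
U=[-R_K,R_K]^S\times4k(1+\log n)\,\Bl_1
\]
and the $\ell_1$ ball is taken in the coordinates outside $S$. The product rule for $W$ and Lemma \ref{lem:facts}(iii) give the result.
\end{proof}

Since $\sigma_k$ is non-increasing, \eqref{ek} implies
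\begin{equation}\label{decay}
e_{jk}\le e_k/j\qquad\text{for all integers }j,k\ge1 .
\end{equation}

\begin{theorem}\label{thm:ls}
Assume \eqref{prior} with $K$ and $D$ unconditional, and let $f_1=\frac12\|A\cdot-a\|^2$ with $\|A\|^2\le L$. Then a restarted form of CPDFP finds $\hat x$ with $F(\hat x)-F^*\le\eps$ in at most $C\Lambda N_\eps$ oracle calls.
\end{theorem}

\begin{proof}
Put $k=2^{14}N_\eps$ and
\begin{equation}\label{deltas}
\delta_1=\frac{\sigma_k(K)}{\sqrt k}+\frac{R_K}{2^{14}Q},\qquad\delta_2=\frac{\sigma_k(D)}{\sqrt k}+\frac{R_D}{2^{14}Q}.
\end{equation}
Expand the products and use $\sigma_k(K)\le R_K$, $\sigma_k(D)\le R_D$ and \eqref{decay}. This gives
\begin{equation}\label{small}
\frac{L\delta_1^2}k+M\delta_1\delta_2\le e_k+\frac{3(LR_K^2+MR_KR_D)}{2^{14}Q}\le\frac{\eps}{4096}.
\end{equation}
By Lemma \ref{lem:uncond},
\begin{equation}\label{omegabound}
\omega(K/\delta_1)+\omega(D/\delta_2)\le Ck\big(\log Q+\log^{3/2}(n+m)\big).
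\end{equation}
Fix a minimizer $x^*\in K$, and put $r^*=Ax^*-a$ and $g=f_2\circ B+f_3$. By optimality,
\begin{equation}\label{opt}
g(x)-g(x^*)\ge-\ip{r^*}{A(x-x^*)},\qquad\text{so}\qquad F(x)-F^*\ge\tfrac12\|A(x-x^*)\|^2 .
\end{equation}

\emph{One stage.} Suppose that $\eta\ge\eps$ and that we know a vector $r_0$ with $\|r_0-r^*\|\le2\sqrt\eta$. Let $P=r_0+4\sqrt\eta\,\Bl$ and $\delta_0=\sqrt{\eta/k}$. Then $\omega(P/\delta_0)\le8k$ by \eqref{omegaprop}. Write $F=\tilde f_2\circ\tilde B+f_3$, where
\[
\tilde Bx=(\delta_0Ax,\ \delta_2Bx),\qquad\tilde f_2(z_0,z)=\tfrac12\|z_0/\delta_0-a\|^2+f_2(z/\delta_2).
\]
One PDFP step for this problem costs a bounded number of oracle calls. By \eqref{small},
\[
32\,\delta_1\big(\delta_0\sqrt L+\delta_2M\big)\le\eta/2+\eta/2=\eta ,
\]
and $\|\tilde B\|\le\delta_0\sqrt L+\delta_2M$. We may therefore apply Theorem \ref{thm:basic} with no smooth term, with the sets $K$ and $(P/\delta_0)\times(D/\delta_2)$, with the scales $\delta_1$ and $1$, and with accuracy $\eta$. The number of steps is at most a constant times the right-hand side of \eqref{omegabound}.

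Let $\hat r=A\hat x-a$. In \eqref{gap}, take $\bar x=x^*$ and maximize over the component in $D/\delta_2$. We obtain
\begin{equation}\label{restricted}
\ip r{\hat r}-\tfrac12\|r\|^2+g(\hat x)\le F^*+\eta\qquad\text{for all }r\in P .
\end{equation}
Since $F^*=\frac12\|r^*\|^2+g(x^*)$, the first inequality in \eqref{opt} turns this into
\[
\ip{r-r^*}{\hat r-r^*}-\tfrac12\|r-r^*\|^2\le\eta\qquad\text{for all }r\in P .
\]
The set $P$ contains $r^*+2\sqrt\eta\,\Bl$. If $\|\hat r-r^*\|>2\sqrt\eta$, then the point $r=r^*+2\sqrt\eta\,(\hat r-r^*)/\|\hat r-r^*\|$ makes the left-hand side larger than $2\eta$, which is impossible. Hence $\hat r\in P$, and \eqref{restricted} with $r=\hat r$ gives $F(\hat x)-F^*\le\eta$.

\emph{Restarts.} By \eqref{opt}, $\|\hat r-r^*\|\le2\sqrt{\eta/2}$. So the next stage can use $r_0=\hat r$ and the accuracy $\eta/2$. The first stage uses $r_0=-a$ and the least $\eta=2^j\eps$, $j\ge0$, with $4\eta\ge LR_K^2$. After $j+1\le C\log Q$ stages the error is at most $\eps$.
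\end{proof}

For a general $f_1$ we combine Lemma \ref{lem:chain} with the averaging used in Lan's accelerated level method \cite{Lan}. Let $N_\eps'$ be defined like $N_\eps$, with $R_D$ in place of $\sigma_k(D)$.

\begin{theorem}\label{thm:smooth}
Assume \eqref{prior}, let $f_1$ be any convex function with $L$-Lipschitz gradient, and suppose that the oracles also return function values. Let $\delta>0$ and the integer $k\ge1$ satisfy
\[
\omega(K/\delta)\le k,\qquad \Delta:=\frac{128L\delta^2}k+\frac{65M\delta R_D}{\sqrt k}\le\frac\eps2 .
\]
Then a point $\hat x$ with $F(\hat x)-F^*\le\eps$ can be found in $Ck\log Q$ oracle calls. In particular, $C\Lambda N_\eps'$ calls suffice if $K$ is unconditional.
\end{theorem}

\begin{proof}
We first give a test which, for a given level $\varphi$, either proves that $F^*>\varphi$ or finds a point with value at most $\varphi+\Delta$. Put
\[
1/\gamma=2L+MR_D\sqrt k/\delta,\qquad1/\tau=k^2\gamma M^2 .
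\]
Start with $j=1$, $p_0=0$, $v_0=0$ and $Z=Z_0=K/\delta$. Given the current $j$, let $\alpha=2/(j+1)$ and
\[
\tilde f_1(x)=\frac{f_1((1-\alpha)p_{j-1}+\alpha x)-(1-\alpha)f_1(p_{j-1})}{\alpha}.
\]
This function is convex, its gradient is $\alpha L$-Lipschitz, and $\tilde f_1\le f_1$. Let $\tilde\Lg$ denote $\Lg$ with $\tilde f_1$ in place of $f_1$. Apply \eqref{PDFP} with $\tilde f_1$ at $(x,v)=(\delta\cen(Z),v_{j-1})$, using the step sizes $j\gamma$ and $j\tau$. For $j\le k$, Lemma \ref{lem:step} applies. Its number $\kappa$ can be computed from the returned values, with $f_2^*(v^+)$ given by Fenchel's equality. There are two cases.

(a) If $\kappa\ge\varphi+32\delta^2/(j\gamma)$, keep $j$ and restrict $Z$ to the points $\bar x/\delta$ with
\[
\|\bar x-x\|^2-\|\bar x-x^+\|^2\ge64\delta^2 .
\]
Since $\tilde\Lg(\bar x,v^+)\le F(\bar x)$, inequality \eqref{primalhalf} shows that no point with $F(\bar x)\le\varphi$ is removed. If $Z$ becomes empty, we stop and conclude that $F^*>\varphi$. By Lemma \ref{lem:chain}, this case occurs at most $2+3k$ times.

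(b) Otherwise put $p_j=(1-\alpha)p_{j-1}+\alpha y$ and $v_j=v^+$, and increase $j$. Let $s_j=j(j+1)/2$, so that $s_j\alpha=j$ and $s_j(1-\alpha)=s_{j-1}$. For $\bar v\in\dom f_2^*$, convexity of $f_3$ gives $\Lg(p_j,\bar v)\le(1-\alpha)\Lg(p_{j-1},\bar v)+\alpha\tilde\Lg(y,\bar v)$. With \eqref{dualhalf} this yields
\[
s_j\big(\Lg(p_j,\bar v)-\varphi\big)\le s_{j-1}\big(\Lg(p_{j-1},\bar v)-\varphi\big)+\frac{32\delta^2}{\gamma}+\frac{\|\bar v-v_{j-1}\|^2-\|\bar v-v_j\|^2}{2\tau}.
\]
For $j=1$ the terms containing $p_0$ are absent. We stop when case (b) has occurred $k$ times. Summing over $j$ and taking the supremum over $\bar v$, we find
\[
F(p_k)-\varphi\le\frac2{k^2}\Big(\frac{32k\delta^2}\gamma+\frac{R_D^2}{2\tau}\Big)=\frac{64\delta^2}{k\gamma}+\gamma M^2R_D^2\le\Delta .
\]
The test therefore takes at most $4k+2$ steps.

To bracket $F^*$, take one PDFP step for $f_1$ from $(0,0)$ with $1/\gamma=L+MR_D/R_K$ and $1/\tau=MR_K/R_D$. Lemma \ref{lem:step} gives
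\[
\kappa-R_K^2/(2\gamma)\le F^*\le F(y)\le\kappa+R_D^2/(2\tau),
\]
and this interval has length at most $Q\eps$. Bisect it using the test. The lower end always remains at most $F^*$, and we always know a point whose value exceeds the upper end by at most $\Delta$. After $C\log Q$ tests the length is at most $\eps/2$, which proves the first claim.

For unconditional $K$, let $k_0=2^{14}N'_\eps$ and let $\delta$ be the number $\delta_1$ of \eqref{deltas} for $k_0$. As in \eqref{small}, $L\delta^2/k_0+M\delta R_D/\sqrt{k_0}\le\eps/4096$. Apply the first claim with $k=\max\{k_0,\lceil\omega(K/\delta)\rceil\}$ and use Lemma \ref{lem:uncond}.
\end{proof}

\subsection{A matching lower bound}

We reduce to Nemirovski's lower bound for linear equations \cite{Nem}. We include its short proof, because the dimension matters here.

\begin{lem}\label{lem:nem}
Let $\ell=2N+2$. There is $b\in\R^\ell$ with the following property. For every deterministic algorithm that makes $N$ products with an unknown $H\in\R^{\ell\times\ell}$ or with $H^T$ and then returns $\hat\xi$, there is an $H$ with $\|H\|\le1$ such that $H\xi=b$ has a solution in $\Bl$ and $\|H\hat\xi-b\|\ge1/\ell$.
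\end{lem}

\begin{proof}
Let $T=N+1$. We construct orthonormal systems $g_1,\dots,g_T$ and $g_1',\dots,g_T'$, with $g'_1$ fixed in advance and $g_0=0$, and put
\[
H=\frac12\sum_{t=1}^Tg_t'(g_t-g_{t-1})^T,\qquad b=\frac{g_1'}{2\sqrt T}.
\]
Then $\|H\|\le1$, and $\xi=T^{-1/2}\sum_tg_t$ is a solution of norm one.

When the algorithm submits its $t$th vector $q_t$, choose $g_t$ and $g'_{t+1}$ orthogonal to $q_1,\dots,q_t$ and to their own predecessors. All later vectors will also be orthogonal to $q_t$, so both $Hq_t$ and $H^Tq_t$ are already determined. At the end, choose $g_T$ orthogonal to its predecessors, to all the $q_t$ and to $\hat\xi$. Each choice involves at most $2N+1$ constraints. The unit vector $T^{-1/2}\sum_tg_t'$ then has inner product $-1/(2T)$ with $H\hat\xi-b$.
\end{proof}

\begin{lem}\label{lem:ball}
Let $K\subset\R^n$ be compact, convex and unconditional, and let $\ell\ge1$. There is a linear map $\Pi:\R^n\to\R^\ell$ with $\|\Pi\|\le1$ and $\Pi K\supset c\,\sigma_{2\ell}(K)\,\Bl$.
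\end{lem}

\begin{proof}
Let $k=2\ell$ and $s=\sigma_k(K)^2/(2k)$. We may assume that $s>0$. Take $x\in K$ attaining $\sigma_k(K)$. We claim that there are $k$ disjoint index sets $T_j$ with $\|x_{T_j}\|^2\ge s$. If the $k$ largest coordinates all have square at least $s$, take singletons. Otherwise the remaining coordinates have squares less than $s$, with sum $2ks$. Group them greedily into sets whose sums of squares lie in $[s,2s)$. Less than $s$ is left over, so there are at least $k$ groups.

The vectors $x_{T_j}/\|x_{T_j}\|$ are orthonormal. In the coordinates that they define, $K$ contains the cube $\sqrt s\,[-1,1]^{2\ell}$. Let $\Pi$ be the orthogonal projection onto the subspace of their span given by Lemma \ref{lem:facts}(iv). On that subspace the support function of the cube is $\sqrt s\,\|\cdot\|_1\ge c\sqrt{s\ell}\,\|\cdot\|$. Hence $\Pi K$ contains the ball of radius $c\sqrt{s\ell}=c\,\sigma_k(K)/2$.
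\end{proof}

\begin{theorem}\label{thm:lower}
Let $K$ and $D$ be compact, convex and unconditional. Suppose that a deterministic algorithm makes at most $N$ oracle calls and achieves $F(\hat x)-F^*\le\eps$ on all problems covered by Theorem \ref{thm:ls}. Then $N\ge cN_\eps-1$. This holds even if the algorithm is given $f_2$, $f_3$ and $a$ explicitly, so that only products with $A$, $B$ and their transposes are counted.
\end{theorem}

\begin{proof}
Let $\ell=2N+2$. Lemma \ref{lem:ball} provides maps $\Pi_K$ and $\Pi_D$ whose images of $K$ and $D$ contain the balls of radii $r_K=c\sigma_{2\ell}(K)$ and $r_D=c\sigma_{2\ell}(D)$. Suppose first that $r_K>0$. With $H$ and $b$ as in Lemma \ref{lem:nem}, consider two problems.

In the first, $f_1=f_3=0$, $B=M\Pi_D^TH\Pi_K$ and $f_2(z)=\max_{v\in D}\ip v{z-Mr_K\Pi_D^Tb}$. Then $\dom f_2^*=D$ and
\[
F(x)=M\max_{v\in D}\ip{\Pi_Dv}{H\Pi_Kx-r_Kb}\ge Mr_D\|H\Pi_Kx-r_Kb\| .
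\]
In the second, $f_2=f_3=0$, $B=0$, $A=\sqrt L\,H\Pi_K$ and $a=\sqrt L\,r_Kb$.

In both problems $F^*=0$, and this value is attained in $K$ because $\Pi_KK\supset r_K\Bl$. Each oracle call can be answered with at most one product with $H$ or $H^T$. Apply Lemma \ref{lem:nem} to each problem with $\hat\xi=\Pi_K\hat x/r_K$. We obtain
\begin{equation}\label{lowerball}
\eps\ge\max\Big\{\frac{Mr_Kr_D}{\ell},\ \frac{Lr_K^2}{2\ell^2}\Big\}.
\end{equation}
This is also true if $r_K=0$. Thus $e_{2\ell}\le C\eps$, and \eqref{decay} gives $N_\eps\le C(N+1)$.
\end{proof}

Theorems \ref{thm:ls} and \ref{thm:lower} prove \eqref{main}.

\begin{remark}
The value and the gradient of a least-squares term cost two products. Hence the lower bound also holds for the problems and oracles of Theorem \ref{thm:smooth}. If $D$ is a centered cube or ball in $\R^m$, then $\sigma_k(D)^2=(1-k/m)R_D^2$ for $k\le m$. So $N_\eps'\le2N_\eps$ whenever $N_\eps\le m/2$. In that case \eqref{main} holds for general smooth $f_1$ and unconditional $K$, with function values.
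\end{remark}

\section{Connections to other algorithms}\label{sec:conn}

CPDFP is a level method in the sense of Lemar\'echal, Nemirovskii and Nesterov \cite{LNN}. The use of a splitting step to generate a half-space in the primal-dual space goes back to projective splitting \cite{ES}. The PDFP step suits this purpose because its Fej\'er metric does not contain $B$, unlike the metrics used in \cite{CP,Condat,Yan}. Its separate conditions on the two step sizes become the two conditions in \eqref{scales}.

The improved rates come from the center. If $U$ is a single point, then $\cen(Z)$ is the projection of that point onto $Z$. Lemma \ref{lem:chain} is then the usual quadratic bound for successive projections, and it leads to the rate $1/N$. If $U$ is a box in $\R^d$ and $\rho=0$, the lemma gives $O(d\log(1/\eps))$ steps, as for the center of gravity method. Between these cases it gives a bound by the Gaussian width. Related potentials have been used before. The mean width controls the movement of the Steiner point in nested convex body chasing \cite{BKLLS}. Intrinsic volumes and centroids of parallel bodies appear in contextual search \cite{PS,GGK}. The center \eqref{center} covers all three regimes at once, which is what the decomposition in Lemma \ref{lem:uncond} requires.

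Another way to use $\ell_1$ geometry is to change the proximal term, as in area convexity \cite{She,JT}. Those methods use the entries of $B$, and their bounds, like those of \cite{KOS}, involve other norms of $B$. They are not directly comparable with ours. Within our model, Theorem \ref{thm:lower} allows the algorithm to know $f_2$ and $f_3$ completely. So preconditioned or Bregman proximity operators cannot improve \eqref{main} by more than the factor $C\Lambda$.

For $1\le p\le2$ and $k\le n/2$, the number $\sigma_k(\Bl_p)$ is of order $k^{1/2-1/p}$. The upper estimate is Stechkin's inequality, and the lower one comes from a vector with $2k$ equal coordinates. Table \ref{tab} lists the resulting rates.

\begin{table}[htp]\centering\small
\caption{Errors for unit balls and least-squares $f_1$, with $N\le c\min\{n,m\}$. The last column is optimal up to logarithmic factors in the number of calls.}\label{tab}
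\begin{tabular}{|c|c|c|c|}\hline
$K$ & $D$ & Guarantee \eqref{classical} & Restarted CPDFP\\ \hline
$\Bl_2$ & $\Bl_2$ & $LN^{-2}+MN^{-1}$ & $LN^{-2}+MN^{-1}$\\
$\Bl_1$ & $\Bl_2$ & $LN^{-2}+MN^{-1}$ & $LN^{-3}+MN^{-3/2}$\\
$\Bl_2$ & $\Bl_1$ & $LN^{-2}+MN^{-1}$ & $LN^{-2}+MN^{-3/2}$\\
$\Bl_1$ & $\Bl_1$ & $LN^{-2}+MN^{-1}$ & $LN^{-3}+MN^{-2}$\\
$\Bl_p$, $1\le p\le2$ & $\Bl_q$, $1\le q\le2$ & $LN^{-2}+MN^{-1}$ & $LN^{-1-2/p}+MN^{-1/p-1/q}$\\ \hline
\end{tabular}
\end{table}

\section{Applications}\label{sec:app}

\subsection{The fused LASSO and image restoration}

In \eqref{FL} we have $D=\mu_1[-1,1]^m$. We may take $K=R\,\Bl_1$ for any known bound $R$ on the $\ell_1$ norm of a minimizer, and $R=\|a\|^2/(2\mu_2)$ is always valid. Apply Theorem \ref{thm:smooth} with $\delta=R\sqrt{2\log2n}/k$. It reaches the accuracy
\[
\eps=C\Big(\frac{LR^2\log2n}{k^3}+\frac{\mu_1MR\sqrt{m\log2n}}{k^{3/2}}\Big)
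\]
in $Ck\log Q$ calls. If $R_2$ is the Euclidean radius used in \eqref{classical}, then both terms are of smaller order than those of \eqref{classical} at $N=k$ once $k\gg(R/R_2)^2\log2n$.

The same estimate holds for isotropic total variation restoration with a nonnegativity constraint, provided that a minimizer has $\ell_1$ norm at most $R$ in some known orthonormal basis, such as a wavelet basis. The proximity operators remain the usual shrinkage and projection. The output is feasible, since it is an average of points of $\dom f_3$.

\subsection{Low-rank problems and general norms}

In this subsection $f_1=0$. Let $K$ and $D$ be the unit nuclear norm ball of $d\times d$ matrices, whose Gaussian width is at most $2\sqrt d$. For $M/d^3\le\eps<M/(20d)$, the deterministic complexity is of order $\sqrt{Md/\eps}$, with no logarithmic gap. The upper bound is \eqref{widths}. For the lower bound, note that the proof of \eqref{lowerball} needs only the maps $\Pi_K$ and $\Pi_D$. The nuclear ball contains the Euclidean ball of radius $j^{-1/2}$ in the space of matrices supported on $j$ given rows. For $d\le N\le d^2/4$, taking $j=\lceil(2N+2)/d\rceil\le5N/d$ gives $\eps\ge Md/(20N^2)$. In the stated range of $\eps$, this excludes $N\le d$ and proves the lower bound.

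Finally, let $B=I$, let $K$ be the unit ball of an arbitrary norm on $\R^n$ and contain a minimizer, and let $f_2$ be $1$-Lipschitz in that norm. Then $D$ is the polar body $K^\circ$. By the theorem of Figiel, Tomczak-Jaegermann and Pisier \cite{Pis}, a linear change of variables makes $w(K)w(K^\circ)\le Cn\log2n$. By \eqref{widths}, one fixed preconditioner then gives any accuracy $\eps\le1$ in
\[
O\big(\sqrt{n\log(2n)/\eps}\,\big)
\]
calls, for every norm. In comparison, \eqref{classical} with John's ellipsoid gives $O(\sqrt n/\eps)$.

For the $\ell_\infty$ norm no preconditioner is needed. Here $\omega(K/\delta_1)\le n/(2\delta_1^2)$ and $\omega(D/\delta_2)\le\sqrt{2\log2n}/\delta_2$. Optimizing under $32\delta_1\delta_2=\eps$ in Theorem \ref{thm:basic} gives $O((n\log2n)^{1/3}\eps^{-2/3})$ calls. These exponents are known for $\ell_\infty$ regression with reweighted linear systems \cite{CJJ}. Here they hold for every $f_3$, with unweighted proximity operators.

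\section{Conclusion}

Taking the PDFP step from a suitable center yields a full splitting algorithm whose oracle complexity depends on the compressibility of the primal and dual solutions. For unconditional sets and a least-squares data term, best $N$-term approximation determines the deterministic complexity up to logarithmic factors. The same is true for general smooth terms when function values are available and $D$ is a cube or a ball of sufficiently high dimension.

Three limitations remain. First, we have not proved a matching upper bound when $f_1$ is a general smooth function and $D$ is also compressible. Second, the lower bound concerns deterministic algorithms and matrices known only through products, so a particular known $B$ may be easier. Third, the center is an integral against a log-concave density, and it is far more expensive to compute than a PDFP step. We make no claim about running time, and it would be valuable to reach the same rates with a cheap center.

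\end{document}
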